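# A short proof of Lipschitz stability for weak sharp solutions in vector optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bednarczuk proved Lipschitz estimates for the efficient points and solutions of parametric vector optimization problems. Her assumptions are a Lipschitz objective, Lipschitz feasible sets, the domination property and uniform weak sharpness. We derive her three stability theorems from two applications of one scalar inequality, with no case analysis and no use of strict efficiency. The constants are the same, except for a misprinted one, which we show must be corrected.

**Keywords:** vector optimization, weak sharp solutions, error bounds, exact penalty, stability.

## 1. Introduction

Throughout, $X$ and $Y$ are normed spaces, $Y$ is ordered by a closed convex pointed cone $\mathcal K$, and $f:X\to Y$ is Lipschitz with constant $L_f>0$. Each set $A\subset X$ determines the problem

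$$
(VOP)\qquad \mathcal K-\min f(x)\quad\text{subject to } x\in A,
$$

whose efficient points and solutions form the sets

$$
E=\{\alpha\in Y:\ (f(A)-\alpha)\cap(-\mathcal K)=\{0\}\},\qquad S=A\cap f^{-1}(E).
$$

Bednarczuk (2007, Theorems 1–3) showed that, under uniform weak sharpness and the domination property, $E$ and $S$ inherit Lipschitz dependence on a parameter from $A$. For related Hölder estimates see Bednarczuk (2004) and Hu and Xue (2016), and for the scalar theory see Bonnans and Shapiro (2000). Bao and Cao (2026) use a local form of weak sharpness to pass from efficient points to solutions in second-order sensitivity analysis.

The only proof of the three theorems known to us is the original one. It treats lower and upper continuity separately and splits each of its four estimates into cases. It also converts weak sharpness into strict efficiency, which can be applied only after two objective values have been shown to differ.

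These steps can be dropped. Both sharpness assumptions are error bounds, and an error bound on one set extends to nearby points with a controlled loss. We extend the bound of each problem to the feasible set of the other. One extension estimates the efficient points and the other estimates the solutions.

The ingredients are known. The extension is the exact penalty argument of Clarke (1983, Proposition 2.4.3). Scalarization by distance to the ordering cone is standard, see Zaffaroni (2003), and Xu and Li (2010) characterize weak sharp minima by a nonlinear scalarization. The choice of the points $z$ and $\bar z$ in the proof of Theorem 1 is Bednarczuk's. No cited result is assumed in the proofs.

Section 2 contains the definitions and the extension inequality. Section 3 contains the stability theorems and an example concerning their constants.

## 2. Weak sharp solutions and error bounds

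We write $B_X$, $B_Y$ for the open unit balls and $d(\cdot,C)$ for the distance to a set $C$, with $d(\cdot,\emptyset)=+\infty$. For $\alpha\in E$ let $S_\alpha=A\cap f^{-1}(\alpha)$. Fix $\tau>0$ and put

$$
\kappa=L_f/\tau .
$$

All sharpness conditions below are understood with this constant $\tau$.

**Definition 1** (see Bednarczuk, 2007) *The set $S$ is* $S_\alpha$-weak sharp*, where $\alpha\in E$, if*

$$
f(x)-\alpha\notin\tau d(x,S_\alpha)B_Y-\mathcal K\quad\text{for } x\in A\setminus S_\alpha. \tag{1}
$$

*It is* weak sharp *if*

$$
\tau d(x,S)\le d(f(x),E)\quad\text{for } x\in A. \tag{2}
$$

*The set $A$ has the* domination property (DP) *if $f(A)\subset E+\mathcal K$.*

Condition (1) is equivalent to

$$
\tau d(x,S_\alpha)\le d(f(x),\alpha-\mathcal K)\quad\text{for } x\in A. \tag{3}
$$

Indeed, for $d(x,S_\alpha)>0$ both say that the open ball of radius $\tau d(x,S_\alpha)$ about $f(x)$ misses $\alpha-\mathcal K$. For $d(x,S_\alpha)=0$ neither is a restriction, since $\alpha$ is efficient.

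If (3) holds for every $\alpha\in E$, then (2) holds: take the infimum over $\alpha$ in $\tau d(x,S)\le\tau d(x,S_\alpha)\le\|f(x)-\alpha\|$.

Inequalities (2) and (3) have the same form, so one statement extends both.

**Proposition 1** *Let $T\subset X$ and $M\subset Y$ be nonempty and let $\delta>0$. If $\tau d(x,T)\le d(f(x),M)$ for all $x$ in a set $C\subset X$, then*

$$
d(x,T)<\frac1\tau\, d(f(x),M)+(1+\kappa)\delta\quad\text{for } x\in C+\delta B_X .
$$

*Proof.* The function $x\mapsto d(x,T)-\frac1\tau d(f(x),M)$ is Lipschitz with constant $1+\kappa$ and is nonpositive on $C$. ∎

## 3. Lipschitz continuity of efficient points and solutions

We first compare $A$ with a second feasible set $A'$, whose sets of efficient points and solutions are $E'$ and $S'$.

**Theorem 1** *Let $\delta>0$ and $\alpha\in E$. Assume that*

(i) *$A\subset A'+\delta B_X$ and $A'\subset A+\delta B_X$,*

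(ii) *$A'$ has (DP),*

(iii) *$S$ is $S_\alpha$-weak sharp.*

*Then*

$$
d(\alpha,E')<L_f(1+2\kappa)\delta. \tag{4}
$$

*If $S'$ is also weak sharp, then*

$$
d(x,S')<(1+2\kappa+2\kappa^2)\delta\quad\text{for } x\in S_\alpha. \tag{5}
$$

*Proof.* Let $x\in S_\alpha$. Choose $z\in A'$ with $\|z-x\|<\delta$ and, by (DP), $\bar z\in S'$ with $f(\bar z)\in f(z)-\mathcal K$. Then

$$
d(f(\bar z),\alpha-\mathcal K)\le\|f(z)-\alpha\|\le L_f\delta .
$$

Proposition 1 extends (3) from $A$ to $\bar z$ and gives $d(\bar z,S_\alpha)<\kappa\delta+(1+\kappa)\delta$. As $f=\alpha$ on $S_\alpha$,

$$
d(\alpha,E')\le\|f(\bar z)-\alpha\|\le L_f\,d(\bar z,S_\alpha)<L_f(1+2\kappa)\delta .
$$

If $S'$ is weak sharp, Proposition 1 extends its inequality (2) from $A'$ to $x$ and gives

$$
d(x,S')<\frac1\tau\, d(\alpha,E')+(1+\kappa)\delta<(1+2\kappa+2\kappa^2)\delta. \qquad ∎
$$

Now let the feasible set $A(u)$ depend on a parameter $u$ in a normed space $U$, and define $E(u)$, $S(u)$ and $S_\eta(u)$ accordingly. Fix $L_c>0$ and a ball $V=B(u_0,t)$. The mapping $A(\cdot)$ is *Lipschitz around $u_0$*, with constants $L_c$ and $t$, if

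$$
A(u)\subset A(u')+L_c\|u-u'\|B_X
$$

for all $u,u'\in V$. It is *Lipschitz at $u_0$* if this holds whenever one of $u,u'\in V$ equals $u_0$. We call $S(u)$ *uniformly sharp* if it is $S_\eta(u)$-weak sharp for every $\eta\in E(u)$. Put

$$
c_E=L_cL_f+\frac{2L_cL_f^2}{\tau},\qquad
c_S=L_c+\frac{2L_cL_f}{\tau}+\frac{2L_cL_f^2}{\tau^2}.
$$

Parts (a), (b) and (c) below are Theorems 1, 2 and 3 of Bednarczuk (2007), up to the differences listed in Remark 1.

**Theorem 2**

(a) *Let $A(\cdot)$ be Lipschitz at $u_0$, let $A(u)$ have (DP) for $u\in V$, and let $S(u_0)$ be uniformly sharp. Then*

$$
E(u_0)\subset E(u)+c_E\|u-u_0\|B_Y\quad\text{for } u\in V.
$$

*If in addition $S(u)$ is weak sharp for $u\in V\setminus\{u_0\}$, then*

$$
S(u_0)\subset S(u)+c_S\|u-u_0\|B_X\quad\text{for } u\in V.
$$

(b) *Let $A(\cdot)$ be Lipschitz at $u_0$, let $A(u_0)$ have (DP), and let $S(u)$ be uniformly sharp for $u\in V\setminus\{u_0\}$. Then*

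$$
E(u)\subset E(u_0)+c_E\|u-u_0\|B_Y\quad\text{for } u\in V.
$$

*If in addition $S(u_0)$ is weak sharp, then*

$$
S(u)\subset S(u_0)+c_S\|u-u_0\|B_X\quad\text{for } u\in V.
$$

(c) *Let $A(\cdot)$ be Lipschitz around $u_0$. For every $u\in V$, let $A(u)$ have (DP) and let $S(u)$ be uniformly sharp. Then*

$$
S(u)\subset S(u')+c_S\|u-u'\|B_X\quad\text{for } u,u'\in V.
$$

*Proof.* The inclusions are trivial for equal parameters. For distinct parameters $v,v'$, apply Theorem 1 to $A=A(v)$, $A'=A(v')$, $\delta=L_c\|v-v'\|$ and each $\alpha\in E(v)$. Take $(v,v')=(u_0,u)$ in (a), $(u,u_0)$ in (b), and $(u,u')$ in (c). In (c), $S(u')$ is weak sharp by the observation following (3). ∎

**Remark 1** Part (c) was originally stated on the smaller ball $B(u_0,t/2)$. In the printed statement of (b), the last denominator in $c_S$ is $\tau$, while the proof given there ends with $\tau^2$. The next example shows that the version with $\tau$ is false. It also shows that, for every $\kappa\ge2$, the factors $1+2\kappa$ and $1+2\kappa+2\kappa^2$ cannot be lowered in Theorem 1 or in parts (a) and (b). We make no optimality claim for (c).

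**Example 1** Let $X=\mathbb R$, let $Y=\mathbb R^2$ with the maximum norm, and let $\mathcal K=\mathbb R^2_+$. Then $d(y,\alpha-\mathcal K)=\max\{0,\,y_1-\alpha_1,\,y_2-\alpha_2\}$. For $\kappa\ge2$ put $\tau=1/\kappa$, $q=2\kappa^2$, $m=1+2\kappa+2\kappa^2$ and

$$
a=(0,0),\quad b=(2,-2\kappa),\quad p=(1,1),\quad r=(3,1-2\kappa),\quad e=(1,-1-2\kappa).
$$

Define two five-point sets, and $f$ on them, by

$$
\begin{array}{c|ccccc}
x\in A&0&q-2\kappa&q&m+1&m+2\kappa+1\\
f(x)&a&a&b&b&a\\ \hline
x\in A'&1&q-2\kappa-1&q+1&m&m+2\kappa+2\\
f(x)&p&p&r&e&p
\end{array}
$$

The two points in each column are at distance $1$, so assumption (i) of Theorem 1 holds for every $\delta>1$.

In increasing order, the ten points have the successive gaps

$$
1,\ \ q-2\kappa-2,\ \ 1,\ \ 2\kappa,\ \ 1,\ \ 2\kappa,\ \ 1,\ \ 2\kappa,\ \ 1,
$$

and the corresponding increments of $f$ have norms $1,0,1,2\kappa,1,2,1,2\kappa,1$. Extending $f$ affinely on the gaps and by constants on the two remaining half-lines therefore gives $L_f=1$.

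We have $E=\{a,b\}$, $S=A$, $E'=\{e\}$ and $S'=\{m\}$, and both sets have (DP). The next table verifies (3) at all points with $f(x)\ne\alpha$.

| feasible set | $\alpha$ | $f(x)$ | largest distance from $x$ to the solutions with value $\alpha$ | $d(f(x),\alpha-\mathcal K)$ |
|---|---|---|---|---|
| $A$ | $a$ | $b$ | $2\kappa$ | $2$ |
| $A$ | $b$ | $a$ | $2\kappa^2$ | $2\kappa$ |
| $A'$ | $e$ | $p$ | $2\kappa+2\kappa^2$ | $2+2\kappa$ |
| $A'$ | $e$ | $r$ | $2\kappa$ | $2$ |

Thus $S$ and $S'$ are uniformly sharp, and hence weak sharp. Since

$$
d(a,E')=1+2\kappa,\qquad d(0,S')=1+2\kappa+2\kappa^2,
$$

letting $\delta\downarrow1$ shows that the factors in (4) and (5) are optimal.

For (b), take $U=\mathbb R$, $u_0=0$ and $t=2$, with $A(u)=A'$ for $|u|<1$ and $A(u)=A$ for $|u|\ge1$. For (a), interchange $A$ and $A'$. All the assumptions hold for every $L_c>1$, and optimality follows by taking $u=1$ and letting $L_c\downarrow1$.

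Finally, take $\kappa=2$ and $L_c=4/3$ in the family for (b). The misprinted constant equals $12$, whereas $0\in S(1)$ and $S(0)=\{13\}$.

## References

BAO, N.X.D. and CAO, T.H. (2026) Second-order sensitivity of efficient solution maps in parametric vector optimization with set constraints. arXiv:2606.28965.

BEDNARCZUK, E.M. (2004) Weak sharp efficiency and growth condition for vector-valued functions with applications. *Optimization* **53**, 455–474.

BEDNARCZUK, E.M. (2007) On weak sharp minima in vector optimization with applications to parametric problems. *Control and Cybernetics* **36** (3).

BONNANS, J.F. and SHAPIRO, A. (2000) *Perturbation Analysis of Optimization Problems.* Springer, New York.

CLARKE, F.H. (1983) *Optimization and Nonsmooth Analysis.* Wiley, New York.

HU, X.-F. and XUE, X.-W. (2016) Upper Hölder continuity of parametric vector optimization problems. *J. Inequal. Appl.* **2016**, Article 314.

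XU, S. and LI, S.J. (2010) Weak $\psi$-sharp minima in vector optimization problems. *Fixed Point Theory Appl.* **2010**, Article 154598.

ZAFFARONI, A. (2003) Degrees of efficiency and degrees of minimality. *SIAM J. Control Optim.* **42**, 1071–1086.
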